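\documentclass{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Imag}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\itshape The Distribution of the Sample Variance from a Gamma Parent by the Logarithmic Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Royen's three series for the exact cdf of the sample variance of $n$ independent observations from a gamma distribution, including the uniform order $O(j^{-(n+1)/2})$ of their terms. By a change of scale, continued to a complex scale factor, the cdf is expressed by the imaginary part of an expected logarithm. Royen's expansion is then the series of $\log(1-\rho)$, integrated term by term. The proof needs no contour integral, no bound for derivatives of the incomplete gamma function and no Tauberian theorem. It also shows that, at any fixed argument of the cdf, the terms decrease faster than every power of $1/j$.
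\end{abstract}

\section{Introduction}
\label{sec:1}

The study of the sample variance from a gamma population began with approximations based on moments, see Craig (1929) and Pearson (1929). Exact series for its cdf, valid for every order of the parent and every sample size, were found by Royen (2007a, theorem 4.1). A representation by a single integral followed in Royen (2007b), and the related distribution of the sample coefficient of variation was treated in Royen (2010). For bounded parents there are the Fourier series of Royen (2008) and, for three and four observations, the closed forms of Osan, Chu and Yu (2026) and Osan (2026). The original proof of the gamma series appears to have remained the only one.

That proof applies Taylor's formula to an incomplete gamma function of a square root. A differential identity moves the derivatives to another variable, where they are bounded by a contour integral. The moments in these bounds are estimated by a small-angle asymptotic relation and the Hardy--Littlewood--Karamata theorem. Finally, a damping factor in the Taylor series is removed by a passage to the limit. The purpose of this note is to replace these steps by one scaling identity, the logarithmic series and a Gaussian integral.

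Let $n\ge 2$, $\alpha>0$ and $a=\alpha n$. For $b>0$ write $g_b(x)=x^{b-1}e^{-x}/\Gamma(b)$, $x>0$, for the gamma pdf and $G_b$ for its cdf. The components of $X=(X_1,\ldots,X_n)$ are independent with pdf $g_\alpha$, and $S^2$ is their sample variance. Put
\begin{equation}
\label{eq:def}
Y=\sum_{\nu=1}^n X_\nu,\qquad Z=\sum_{\nu=1}^n X_\nu^2,\qquad Q=(n-1)S^2=Z-Y^2/n ,
\end{equation}
so that $0\le Q\le Z\le Y^2$. The angle $\Phi$ between $X$ and $(1,\ldots,1)$ satisfies $\cos\Phi=Y/\sqrt{nZ}$. The substitution $x_\nu=yd_\nu$ with $d_1+\ldots+d_n=1$ has the Jacobian $y^{n-1}$ and turns the joint density into
\begin{equation}
\label{eq:dir}
g_a(y)\cdot\frac{\Gamma(a)}{\Gamma(\alpha)^n}\prod_{\nu=1}^n d_\nu^{\alpha-1}
\end{equation}
in the variables $y,d_1,\ldots,d_{n-1}$. Thus $Y$ has the pdf $g_a$ and is independent of the Dirichlet vector $D=X/Y$, and hence of $\Phi$. Only this familiar fact is taken from the theory of the gamma distribution.

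Section~\ref{sec:2} expresses the distributions of both $Q$ and $Z$ by one formula containing a logarithm. Royen's theorem is stated in section~\ref{sec:3}, together with the new form of its terms. The appendix contains the proofs.

Reading off a cdf from the imaginary part of a logarithm is the classical Stieltjes--Perron inversion in integrated form. For the Stieltjes transform see Widder (1938), and for its use with linear functionals of Dirichlet variables see Cifarelli and Regazzini (1990). The continuation of a scale factor to complex values is also a standard device. The conditioning on $\Phi$, the use of the moments of $\cos\Phi$ as majorants, and the two rearrangements which lead from the first series to the other two are due to Royen (2007a). The new point is that his expansion is a logarithmic series. None of the results of these papers is used in the proofs.

Logarithms and powers always have their principal values, $i$ is the imaginary unit, $\cE$ denotes expectation, and $(a)_m=\Gamma(a+m)/\Gamma(a)=\cE(Y^m)$. The indices $\alpha,n$ of Royen's symbols are omitted.

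\section{The distribution of the quadratic forms $Q$ and $Z$}
\label{sec:2}

With the moments
\begin{equation}
\label{eq:mu}
\mu_k=\cE\bigl((\sqrt n\cos\Phi)^{a+k}\bigr)\le n^{(a+k)/2}
\end{equation}
we define for $m\in\bN_0$
\begin{equation}
\label{eq:H}
H_m(r)=\cE\bigl(G_{a+m}(r\sqrt n\cos\Phi)\bigr)
=\frac{r^{a+m}}{\Gamma(a+m)}\sum_{k=0}^\infty\frac{\mu_{m+k}}{a+m+k}\,\frac{(-r)^k}{k!}\,.
\end{equation}
The series comes from the exponential series in $g_{a+m}$ and converges absolutely by (\ref{eq:mu}). The inequality $Z\le r^2$ means $Y\le r\sqrt n\cos\Phi$, and $y^mg_a(y)=(a)_m\,g_{a+m}(y)$. Conditioning on $\Phi$ therefore gives
\begin{equation}
\label{eq:HZ}
(a)_m\,H_m(\sqrt z)=\cE\bigl(Y^m\,\mathbf 1_{\{Z\le z\}}\bigr).
\end{equation}
In particular, $H_0(\sqrt z)$ is the cdf of $Z$.

The indicator in such expectations can be exchanged for a smooth function at the price of the complex weight
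\[
\omega=(1+i)^a\,e^{-iY},\qquad |\omega|=2^{a/2}.
\]

\begin{theorem}
\label{th:log}
For $V=Q$ or $V=Z$, and for all $m\in\bN_0$ and $z>0$,
\begin{equation}
\label{eq:log}
\cE\bigl(Y^m\,\mathbf 1_{\{V\le z\}}\bigr)
=\frac{(a)_m}{2}+\frac1\pi\Imag\cE\bigl(\omega\,(1+i)^m\,Y^m\log(V+iz/2)\bigr).
\end{equation}
\end{theorem}

\section{The series for the distribution of the sample variance}
\label{sec:3}

The logarithms for $Q$ and $Z$ in (\ref{eq:log}) are linked by the random variable
\begin{equation}
\label{eq:rho}
\rho=\frac{Y^2/n}{Z+iz/2}\,,\qquad |\rho|<\cos^2\Phi\le1 .
\end{equation}
By (\ref{eq:def}) we have $Q+iz/2=(Z+iz/2)(1-\rho)$. Both factors have a positive real part, so
\begin{equation}
\label{eq:series}
\log(Q+iz/2)=\log(Z+iz/2)-\sum_{j=1}^\infty\frac{\rho^j}{j}\,.
\end{equation}
Inserting this into (\ref{eq:log}) yields the following result, which is theorem 4.1 of Royen (2007a).

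\begin{theorem}
\label{th:main}
For all $\alpha>0$, $n\ge2$, $r>0$ and $\lambda>0$ we have, with $z=r^2$,
\begin{align}
\Pr\{(n-1)S^2\le z\}
&=\sum_{j=0}^\infty\frac{\Gamma(a+2j)}{\Gamma(a)\,j!\,n^j}\left(\frac d{dz}\right)^{j}H_{2j}(\sqrt z)
\label{eq:A}\\
&=\frac{r^a}{\Gamma(a)}\sum_{j=0}^\infty\frac1{n^j}\sum_{k=0}^\infty
\binom{(a+k)/2+j-1}{j}\frac{\mu_{2j+k}}{a+k}\,\frac{(-r)^k}{k!}
\label{eq:B}\\
&=\sum_{j=0}^\infty\left(\frac{\lambda^2}{n}\right)^{j}\sum_{k=0}^\infty
\delta_{j,k,\lambda}\binom{a+k-1}{k}G_{a+k}(\lambda r),
\label{eq:C}
\end{align}
where
\begin{equation}
\label{eq:delta}
\delta_{j,k,\lambda}=\sum_{\ell=0}^k(-1)^\ell\binom k\ell
\binom{(a+\ell)/2+j-1}{j}\frac{\mu_{2j+\ell}}{\lambda^{a+2j+\ell}}\,.
\end{equation}
The three series over $j$ have the same terms $T_j$. They converge absolutely, and $|T_j|\le Kj^{-(n+1)/2}$ for $j\ge1$, where $K$ depends on $\alpha$ and $n$ alone.
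\end{theorem}

The proof identifies the terms as
\begin{equation}
\label{eq:T}
T_0=\Pr\{Z\le z\},\qquad T_j=-\frac1{\pi j}\Imag\cE(\omega\rho^j),\quad j\ge1 .
\end{equation}

\paragraph{Remarks:}
In Royen (2007a) the sum (\ref{eq:delta}) is printed with the lower limit $\ell=1$. This is a misprint, as the case $j=0$ in his formulas (19) and (20) shows.

By (\ref{eq:rho}) and (\ref{eq:T}), the triangle inequality gives $|T_j|\le 2^{a/2}(\pi j)^{-1}\cE(\cos^{2j}\Phi)$. This is exactly the bound which Royen obtains by contour integration. The constants agree because squaring maps the direction $1+i$ to the imaginary axis, along which he integrates.

For a fixed $z$ more can be read from (\ref{eq:T}). Since $Z\le Y^2$, we have $|\rho|^{-2}\ge1+z^2/(4Y^4)$. If $Y\le j^{1/5}$, Bernoulli's inequality shows that this is at least $(1+z^2/4)^{j^{-4/5}}$. Moreover, $\Pr\{Y>t\}\le e^{-t/2}\cE(e^{Y/2})=2^ae^{-t/2}$. Hence
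\[
|T_j|\le\frac{2^{a/2}}{\pi j}\Bigl((1+z^2/4)^{-j^{1/5}/2}+2^a\exp(-j^{1/5}/2)\Bigr).
\]
So the terms decrease faster than every power of $1/j$, uniformly for $z\ge z_0>0$.

\appendix
\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\paragraph{\it Proof of theorem \ref{th:log}.}
For real $s>0$ the density of $X/s$ is that of $X$, multiplied by $s^a\exp((1-s)\sum x_\nu)$. Therefore $\cE(f(X/s))=s^a\,\cE(e^{(1-s)Y}f(X))$. Take $f(X)=Y^m\log(V+iz/2)$. Since $Y$ and $V$ are homogeneous of degrees $1$ and $2$, this gives
\begin{equation}
\label{eq:scale}
\cE\bigl(Y^m\log(V+is^2z/2)\bigr)
=2(a)_m\log s+s^{a+m}\,\cE\bigl(e^{(1-s)Y}Y^m\log(V+iz/2)\bigr).
\end{equation}
The left side is holomorphic in the sector $|\arg s|<\pi/4$, where $is^2$ lies in the open upper half-plane. The right side is holomorphic for $\operatorname{Re}s>0$. Indeed, the integrands are holomorphic in $s$, and on compact subsets of the respective domains they have an integrable majorant $Y^m(c+Y^2)e^{(1-\varepsilon)Y}$ with constants $c>0$ and $0<\varepsilon<1$. By the identity theorem, (\ref{eq:scale}) holds in the whole sector.

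Now take imaginary parts and let $s\to1+i$ within the sector. Then $is^2z/2$ tends to $-z$ from above. Hence $\arg(V+is^2z/2)$, which lies in $(0,\pi)$, tends to $\pi$ if $V<z$ and to $0$ if $V>z$. The event $V=z$ has probability zero, since for given $D$ it allows at most one value of $Y$. By bounded convergence the left side gives $\pi\,\cE(Y^m\mathbf 1_{\{V\le z\}})$. The right side is continuous at $s=1+i$, where $\Imag(2\log s)=\pi/2$ and $s^ae^{(1-s)Y}=\omega$. This proves (\ref{eq:log}). \hfill$\Box$

\begin{lemma}
\label{lem:cos}
For $j\ge1$ we have $\cE(\cos^{2j}\Phi)\le K_0\,j^{-(n-1)/2}$ with $K_0=K_0(\alpha,n)$.
\end{lemma}

\paragraph{\it Proof.}
Let $R$ be the distance of $D$ from $(1/n,\ldots,1/n)$. Then $R^2=Q/Y^2\le Q/Z=\sin^2\Phi$, so $\cos^{2j}\Phi\le\exp(-jR^2)$. Where $R\le1/(2n)$, all coordinates of $D$ lie in $[1/(2n),1]$, and the Dirichlet density in (\ref{eq:dir}) is at most a constant $M=M(\alpha,n)$. Dropping the last of the $n$ squares in $R^2$ on this set, we get
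\[
\cE(\cos^{2j}\Phi)\le M\int_{\bR^{n-1}}e^{-j|v|^2}dv+e^{-j/(4n^2)}
=M\left(\frac\pi j\right)^{(n-1)/2}+e^{-j/(4n^2)},
\]
which implies the assertion. \hfill$\Box$

\paragraph{\it Proof of theorem \ref{th:main}.}
By (\ref{eq:rho}) and lemma~\ref{lem:cos},
\begin{equation}
\label{eq:bound}
\frac{\cE|\omega\rho^j|}{\pi j}\le\frac{2^{a/2}K_0}{\pi}\,j^{-(n+1)/2},
\end{equation}
and these bounds are summable because $n\ge2$. So (\ref{eq:series}), multiplied by $\omega$, can be integrated term by term. Using (\ref{eq:log}) with $m=0$ for both $Q$ and $Z$, we obtain
\[
\Pr\{Q\le z\}=\sum_{j=0}^\infty T_j
\]
with the $T_j$ defined by (\ref{eq:T}). The asserted bound for $T_j$ follows from (\ref{eq:bound}). It remains to write $T_j$ in the three stated forms.

For $j\ge1$ we have
\[
\left(\frac d{dz}\right)^j\log(Z+iz/2)=-\frac{(j-1)!}{(2i)^j\,(Z+iz/2)^j}\,.
\]
The modulus is at most $(j-1)!\,z^{-j}$, so (\ref{eq:log}) with $V=Z$ can be differentiated under the expectation any number of times. Take $m=2j$. The factor $(1+i)^{2j}=(2i)^j$ cancels, and (\ref{eq:HZ}) gives
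\[
(a)_{2j}\left(\frac d{dz}\right)^jH_{2j}(\sqrt z)
=-\frac{(j-1)!}{\pi}\Imag\cE\bigl(\omega\,(n\rho)^j\bigr)=j!\,n^j\,T_j .
\]
Together with $T_0=H_0(\sqrt z)$ this proves (\ref{eq:A}).

By (\ref{eq:H}), $H_{2j}(\sqrt z)$ is a power of $z$ times an everywhere convergent power series in $\sqrt z$. We differentiate it term by term, using
\[
\frac1{j!}\left(\frac d{dz}\right)^j\frac{z^{(a+k)/2+j}}{a+k+2j}
=\binom{(a+k)/2+j-1}{j}\frac{r^{a+k}}{a+k}\,.
\]
The result is the absolutely convergent series
\begin{equation}
\label{eq:Tpower}
T_j=\frac1{n^j}\sum_{\ell=0}^\infty(-1)^\ell\binom{(a+\ell)/2+j-1}{j}\mu_{2j+\ell}\,
\frac{r^{a+\ell}}{\Gamma(a)\,\ell!\,(a+\ell)}\,,
\end{equation}
which proves (\ref{eq:B}).

Finally, integration of $t^{a+\ell-1}=\sum_{k\ge\ell}t^{a+k-1}e^{-t}/(k-\ell)!$ over $0<t<\lambda r$ shows that
\[
\frac{r^{a+\ell}}{\Gamma(a)\,\ell!\,(a+\ell)}
=\lambda^{-a-\ell}\sum_{k=\ell}^\infty\binom k\ell\binom{a+k-1}{k}G_{a+k}(\lambda r).
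\]
All terms here are positive, so substitution into (\ref{eq:Tpower}) produces an absolutely convergent double series in $k$ and $\ell$. Summing first over $\ell$ gives the $j^{\mathrm{th}}$ term of (\ref{eq:C}). \hfill$\Box$

\end{document}
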